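\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\CV}{CV}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\St}{\widetilde{\mathbf{S}}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\jj}{\boldsymbol{j}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\al}{\boldsymbol{\alpha}}
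\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rt}{\widetilde{\mathcal{R}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\begin{center}
{\Large\bf The optimal correlation scale of kernel ridge regression is determined at the corners of the domain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}\noindent{\bf Abstract}\quad
On a uniform grid of $N$ points in $[0,1]^d$, kernel ridge regression with the product exponential kernel can be made consistent along every scale sequence whose local sample size diverges. We ask which of these sequences is best, and what feature of the signal it measures. For a smooth signal that does not vanish at every corner of the cube, the answer involves the corners alone. The values and mixed first derivatives of the signal at the $2^d$ corners define a polynomial $P$ in the scale parameter. We prove that the smallest training-point risk over all scales and penalties is $\{C(\min P)^{1/4}+o(1)\}N^{-3/4}(\log N)^{d-1}$, with $C$ explicit, and that the optimal scale approaches the minimizers of $P$ on $[0,\infty)$. When $\min P>0$, we give a necessary and sufficient condition for a scale sequence to attain this risk. For $d\geqslant2$ and an open set of signals, the optimal scale is asymptotic to an explicit multiple of $(\log N)^{-2/3}$. The scales selected by leave-one-out and generalized cross-validation, with no restriction on the search region, have the same limits.

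\vspace{2mm}\noindent{\bf KEY WORDS:} Boundary bias; Correlation range; Cross-validation; Gaussian process regression; Grid design.

\section{Introduction}\label{sec:intro}

Suppose that a fixed function $f$ on $[0,1]^d$ is observed with noise,
\begin{equation*}
y_i=f(\x_i)+\varepsilon_i,\qquad i=1,\ldots,N .
\end{equation*}
To estimate $f$ by kernel ridge regression, or equivalently by a Gaussian process posterior mean, one must choose a penalty $\rho$ and a scale parameter $\theta$. Both are often chosen by cross-validation, and the fitted $1/\theta$ is then read as the distance over which $f$ varies. This paper determines what the best $\theta$, and the cross-validated $\theta$, actually estimate.

Several recent papers let the scale vary with the sample size. Mu, Xiong, and Shen (2026) considered the product exponential kernel on a uniform grid and proved that some penalty sequence is consistent exactly when $N/\theta_N^d\to\infty$ \cite{mu}. They left optimal penalties, optimal rates, and data-driven rules open. Sanz-Alonso (2026) found the oracle risk of Mat\'ern regression on the torus up to constant factors \cite{sanz}. Wenzel and Santin (2026) linked the scales that give the fastest rate of noiseless interpolation to boundary conditions on $f$ \cite{wenzel}. These results concern consistency or rates, and so they do not choose among scales that share a rate.

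Less is known about data-driven scales. Li (1986, 1987) proved the asymptotic optimality of cross-validation criteria for a ridge penalty and for discrete families of linear smoothers \cite{li86,li87}. Bachoc (2018) showed that cross-validation asymptotically minimizes the prediction error for a misspecified random field \cite{bachoc}. Barthelm\'e et al.\ (2023) showed that, at a fixed sample size, the leave-one-out optimum can lie at a very long range \cite{barthelme}. Pramanick and Karvonen (2026) gave lower bounds for estimated lengthscales of the Gaussian kernel with noiseless data \cite{pramanick}. We know of no result that identifies the limit of a cross-validated scale for a fixed signal observed with noise.

Three difficulties arise. First, all fixed scales give the same reproducing kernel Hilbert space and, generically, the same rate, so the comparison must be made between leading constants. Second, the optimum may escape to $\theta=0$, so the estimates must be uniform as the correlation matrix degenerates. Third, cross-validation searches a noncompact family that contains nearly interpolating fits, for which the usual approximations to the criterion fail.

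We work in the setting of \cite{mu}. The main finding is that the leading constant of the optimally penalized risk depends on $\theta$ and $f$ only through
\begin{equation}\label{eq:P}
P(\theta)=\sum_{\vv\in\{0,1\}^d}b_{\vv}(\theta)^2,\qquad
b_{\vv}(\theta)=\Bigl[\prod_{r=1}^d\{\theta+(2v_r-1)\partial_r\}f\Bigr](\vv).
\end{equation}
Here $(2v_r-1)\partial_r$ is the outward derivative in coordinate $r$ at the corner $\vv$. We call $P$ the \emph{corner polynomial}. The optimal and the cross-validated scales approach its minimizers. Hence no smooth change of $f$ away from the corners, however large or oscillatory, affects the limit. By contrast, an arbitrarily small change near the corners can move the limit to any point of $[0,\infty)$.

Section \ref{sec:bounded} expands the risk for bounded scales. Section \ref{sec:optimal} optimizes over all scale sequences, and Section \ref{sec:cv} treats cross-validation. Examples and a discussion follow in Sections \ref{sec:examples} and \ref{sec:discussion}. All proofs are collected in the Appendix.

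\section{Risk expansion with bounded correlation scales}\label{sec:bounded}

The dimension $d\geqslant1$ is fixed throughout. Let $\y,\f,\eps\in\mathbb R^N$ be the vectors of responses, signal values, and noises. The first two assumptions below are those of \cite{mu}.

\begin{assumption}\label{ass:noise}
$\E\eps=\zero$ and $\E(\eps\eps')=\sigma^2\I$, where $0<\sigma^2<\infty$.
\end{assumption}

\begin{assumption}\label{ass:design}
The design is $\{1/n,2/n,\ldots,1\}^d$, so that $N=n^d$. The kernel is $K_\theta(\x,\tilde\x)=\exp(-\theta\norm{\x-\tilde\x}_1)$ with $\theta>0$.
\end{assumption}

\begin{assumption}\label{ass:signal}
The derivatives $\partial^{\al}f$, $\al\in\{0,1,2,3\}^d$, are continuous on $[0,1]^d$, and $f(\vv)\neq0$ for at least one $\vv\in\{0,1\}^d$.
\end{assumption}

Let $\R=(K_\theta(\x_i,\x_{i'}))$ be the correlation matrix. For a penalty $\rho>0$, the fitted vector is $\Sm\y$, where $\Sm=\Sm_{\theta,\rho}=\R(\R+\rho\I)^{-1}$. Its training-point risk is
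\begin{equation*}
\Risk_N(\theta,\rho)=\frac1N\E\norm{\Sm\y-\f}^2
=\underbrace{\frac1N\norm{(\I-\Sm)\f}^2}_{B_N}+\underbrace{\frac{\sigma^2}{N}\tr(\Sm^2)}_{V_N}.
\end{equation*}
We describe the penalty by the number $\lambda>0$ defined through
\begin{equation}\label{eq:lambda}
\rho=\lambda\,(\sqrt2\,\theta)^d\sqrt N .
\end{equation}
Let $\beta_m$ be the density of the sum of $m$ independent uniform variables on $[0,1]$, and put
\begin{gather*}
r_N=2^{d/4-2}\pi^{1-d}\beta_d(d/4)\,N^{-3/4}(\log n)^{d-1},\\
\delta_N=\frac{\log\log n}{\log n},\qquad
\kappa_d=\frac{\pi d\,\beta_{d-1}(d/4)}{\sqrt2\,\beta_d(d/4)}\quad(d\geqslant2).
\end{gather*}
Our first theorem gives both parts of the risk with their constants. It allows $\theta$ to be arbitrarily small.

\begin{theorem}\label{th:expansion}
Let Assumptions \ref{ass:noise}--\ref{ass:signal} hold, and fix $M\geqslant1$. Uniformly in $0<\theta\leqslant M$ and $1/M\leqslant\lambda\leqslant M$,
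\begin{equation*}
B_N=r_N\lambda^{3/2}\{P(\theta)+O(\delta_N)\},\qquad
V_N=r_N\sigma^2\lambda^{-1/2}\{1+D_N+O(\delta_N)\}.
\end{equation*}
Here $D_N=D_N(\theta,\lambda)$ is zero if $d=1$. If $d\geqslant2$ and $u=(\sqrt\theta\,\log n)^{-1}$, then $D_N\geqslant c\min\{u,1\}$ for a constant $c>0$ and all large $N$, and
\begin{equation*}
D_N=\kappa_d\,u\,\{1+O(\theta+u+\delta_N)\}\qquad\text{when }u\leqslant1 .
\end{equation*}
\end{theorem}

Rice and Rosenblatt (1983) discovered that the boundary can dominate the integrated bias of a smoothing spline \cite{rice}, and logarithmic factors are familiar for tensor-product smoothers \cite{lin}. Theorem \ref{th:expansion} shows how the two effects combine. The factor $(\log n)^{d-1}$ is produced by eigenvectors that oscillate rapidly in every coordinate. As with cosine coefficients on a cube \cite{iserles}, the coefficients of $f$ along these eigenvectors are given to first order by data at the corners. The rest of the boundary contributes at a lower order. The term $D_N$ is the variance of the interactions of order less than $d$, which are undersmoothed when $\theta$ is small.

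\section{Optimal risk with varying correlation scales}\label{sec:optimal}

We now remove the bounds on $\theta$ and $\lambda$. Let $\Risk_N^*=\inf_{\theta>0,\,\rho>0}\Risk_N(\theta,\rho)$.

\begin{definition}
A scale sequence $\{\theta_N\}$ is efficient for $f$ if there are penalties $\rho_N$ such that $\Risk_N(\theta_N,\rho_N)/\Risk_N^*\to1$.
\end{definition}

The polynomial $P$ has degree $2d$ and leading coefficient $\sum_{\vv}f(\vv)^2>0$. It therefore attains its minimum $P_*$ over $[0,\infty)$ on a finite nonempty set $\Theta_*$. Put $c_\sigma=4\cdot3^{-3/4}\sigma^{3/2}$ and, if $P_*>0$, put $\lambda_*=\sigma/\sqrt{3P_*}$. We write $\lambda_N$ for the value of $\lambda$ that corresponds to $(\theta_N,\rho_N)$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{ass:noise}--\ref{ass:signal}, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $\Risk_N^*=\{c_\sigma P_*^{1/4}+o(1)\}\,r_N$.
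\item If $\Risk_N(\theta_N,\rho_N)\leqslant\Risk_N^*+o(r_N)$, then $\dist(\theta_N,\Theta_*)\to0$. If also $P_*>0$, then $\lambda_N\to\lambda_*$.
\item Let $P_*>0$. Then $\{\theta_N\}$ is efficient for $f$ if and only if
\begin{equation}\label{eq:criterion}
\dist(\theta_N,\Theta_*)\to0\qquad\text{and, when }d\geqslant2,\qquad\theta_N(\log N)^2\to\infty .
\end{equation}
Under \eqref{eq:criterion}, efficiency is attained by the penalty \eqref{eq:lambda} with $\lambda=\lambda_*$.
\end{enumerate}
\end{theorem}

The case $P_*>0$ is the generic one, because $P_*=0$ requires the $2^d$ polynomials $b_{\vv}$ to have a common root. The optimal penalty is then of order $\theta_N^d\sqrt N$, with no logarithmic factor.

If $P_*>0$ and $\Theta_*=\{0\}$, no fixed scale is efficient. The correlation range must diverge, and for $d\geqslant2$ it must do so more slowly than $(\log N)^2$. The next theorem locates the optimum inside this window.

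\begin{theorem}\label{th:long}
Under Assumptions \ref{ass:noise}--\ref{ass:signal}, let $d\geqslant2$, $\Theta_*=\{0\}$, and $P'(0)>0$. If $\Risk_N(\theta_N,\rho_N)\leqslant\Risk_N^*+o\{r_N(\log n)^{-2/3}\}$, then
\begin{equation*}
\theta_N(\log n)^{2/3}\longrightarrow t_*:=\left\{\frac{3\kappa_dP(0)}{2P'(0)}\right\}^{2/3}.
\end{equation*}
\end{theorem}

Since $P\geqslant0$ on the whole real line, $P'(0)>0$ implies $P(0)>0$. The conditions on $P$ in Theorem \ref{th:long} persist under small changes of the corner data.

The closest earlier work is that of Wenzel and Santin \cite{wenzel}. They call a scale optimal if it gives the best rate of interpolation, and they propose matching the boundary conditions of the kernel to those of $f$. For the univariate exponential kernel these are the Robin conditions $b_0(\theta)=b_1(\theta)=0$, which is our case $P_*=0$. Theorem \ref{th:main} identifies the best scale for noisy data also when no scale matches, and it shows that for $d\geqslant2$ only the mismatch at the corners counts. On the torus, where there is no boundary, Sanz-Alonso \cite{sanz} found that all kernel lengthscales above that of the target class give the same order of oracle risk.

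\section{Cross-validated correlation scales}\label{sec:cv}

Let $\CV(\theta,\rho)$ denote either the leave-one-out criterion or the generalized cross-validation criterion \cite{craven}, that is,
\begin{equation*}
\frac1N\sum_{i=1}^N\left\{\frac{y_i-(\Sm\y)_i}{1-\Sm_{ii}}\right\}^2
\qquad\text{or}\qquad
\frac{\norm{\y-\Sm\y}^2/N}{(1-\tr\Sm/N)^2}.
\end{equation*}
The infimum over $(0,\infty)^2$ need not be attained. We therefore let $(\hat\theta,\hat\rho)$ be any statistic satisfying
\begin{equation*}
\CV(\hat\theta,\hat\rho)\leqslant\inf_{\theta>0,\,\rho>0}\CV(\theta,\rho)+1/N ,
\end{equation*}
and we define $\hat\lambda$ by \eqref{eq:lambda}.

\begin{assumption}\label{ass:subg}
The noises are independent and have a common sub-Gaussian distribution that does not depend on $N$.
\end{assumption}

\begin{theorem}\label{th:cv}
Under Assumptions \ref{ass:noise}--\ref{ass:subg}, there is $c>0$ such that, with probability tending to one, both $\Risk_N(\hat\theta,\hat\rho)$ and the realized loss $N^{-1}\norm{\Sm_{\hat\theta,\hat\rho}\y-\f}^2$ lie within $N^{-c}r_N$ of $\Risk_N^*$. Moreover, the following limits hold in probability.
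\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $\dist(\hat\theta,\Theta_*)\to0$.
\item If $P_*>0$, then $\hat\lambda\to\lambda_*$.
\item If $d\geqslant2$, $\Theta_*=\{0\}$, and $P'(0)>0$, then $\hat\theta\,(\log n)^{2/3}\to t_*$.
\end{enumerate}
\end{theorem}

The norm $\norm{f}_{1,\mathrm{mix}}^2=\sum_{\al\in\{0,1\}^d}\norm{\partial^{\al}f}_{L_2}^2$ is equivalent to the reproducing kernel Hilbert space norm at any fixed scale. The limit of $\hat\theta$ is nowhere continuous in this norm, as the following consequence shows.

\begin{corollary}\label{cor:dense}
Under Assumptions \ref{ass:noise}--\ref{ass:subg}, let $\theta_0\geqslant0$ and $\eta\in(0,1/2)$. There is a signal $\tilde f$ satisfying Assumption \ref{ass:signal}, with $\norm{\tilde f-f}_{1,\mathrm{mix}}\leqslant\eta$ and $\tilde f=f$ outside the cubes of side $\eta$ at the corners, for which $\hat\theta\to\theta_0$ in probability.
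\end{corollary}

\section{Examples}\label{sec:examples}

For $d=1$ we have $P(\theta)=\{\theta f(0)-f'(0)\}^2+\{\theta f(1)+f'(1)\}^2$. Theorem \ref{th:cv} therefore gives
\begin{equation*}
\hat\theta\longrightarrow\max\left\{0,\ \frac{f(0)f'(0)-f(1)f'(1)}{f(0)^2+f(1)^2}\right\}\quad\text{in probability.}
\end{equation*}
For instance, let $g(x)=1+3x-2x^2+a\sin^2(k\pi x)$ with $k$ an integer. Its corner polynomial is $5(\theta-1)^2+5$, so $\hat\theta\to1$ for every amplitude $a$, frequency $k$, and noise level. The signal $\prod_{r=1}^dg(x_r)$ has corner polynomial $\{5(\theta-1)^2+5\}^d$ and the same limit.

We next take the two test functions of \cite{mu}. For $f_1(x)=1+0.4\cos(2\pi x)+0.2x$, we find $P(\theta)=4.52\theta^2+0.08\theta+0.08$. A scale sequence is thus efficient for $f_1$ exactly when it tends to zero. For $f_2(x_1,x_2)=1+0.3\cos(2\pi x_1)+0.2\sin(2\pi x_2)+0.1x_1x_2$, we find
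\begin{align*}
b_{00}&=1.3\theta^2-0.4\pi\theta+0.1,& b_{10}&=1.3\theta^2-(0.4\pi+0.1)\theta-0.1,\\
b_{01}&=1.3\theta^2+(0.4\pi-0.1)\theta-0.1,& b_{11}&=1.4\theta^2+(0.4\pi+0.2)\theta+0.1 .
\end{align*}
All coefficients of $P$ are positive, with $P(0)=0.04$ and $P'(0)=0.08$. Since $\kappa_2=2\sqrt2\,\pi$, the optimal and the cross-validated scales for $f_2$ are asymptotic to $(3\sqrt2\,\pi/\log N)^{2/3}$.

\section{Discussion}\label{sec:discussion}

For the product exponential kernel on a grid, the best scale for a smooth signal is asymptotically a least-squares fit of mixed Robin conditions at the corners, and cross-validation finds it. The fitted scale is optimal for estimating $f$, but its limit is not a correlation length of $f$.

The results have three limitations. First, for $d\geqslant2$ the corners dominate only by a logarithmic factor, so other features of $f$ can matter at practical sample sizes. Second, when $P_*=0$ we identify the limiting scales but not the exact order of $\Risk_N^*$. Third, the proofs use the explicit eigenvectors of the exponential kernel on a grid. We have not treated smoother product Mat\'ern kernels, random designs, or signals that vanish at all corners.

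\section*{Appendix: Proofs}

Write $\ell=\log n$ and $\bar\theta=1+\theta$, and take $n$ large. The positive constants $c,C$ and the implied constants may change from line to line. They may depend on $d$, $f$, the noise distribution, and the bound $M$ when one is in force, but never on $n$, $\theta$, or $\rho$. On $\mathbb R^n$ we use $\langle g,e\rangle_n=n^{-1}\sum_ig(i)e(i)$, and likewise on $\mathbb R^N$. A function $g$ on $[0,1]$ is identified with the vector of values $g_i=g(i/n)$.

\subsection*{Proofs in Section \ref{sec:bounded}}

Let $h=\theta/n$ and $q=e^{-h}$. Then $\R=\R_{\mathrm{1d}}^{\otimes d}$, where $\R_{\mathrm{1d}}=(q^{|i-i'|})$ is of order $n$. Let $\Hm$ be the tridiagonal matrix with diagonal $(2-q,2,\ldots,2,2-q)$ and off-diagonal entries $-1$. Direct multiplication gives
\begin{equation}\label{eq:inverse}
(1-q^2)\R_{\mathrm{1d}}^{-1}=q\Hm+(1-q)^2\I .
\end{equation}
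The eigenvectors of $\R_{\mathrm{1d}}$ are classical \cite{kms}. The first lemma records estimates for them that are uniform in $\theta$.

\begin{lemma}\label{lem:spectrum}
There are a basis $e_0,\ldots,e_{n-1}$, orthonormal for $\langle\cdot,\cdot\rangle_n$, and numbers $0<z_0<\cdots<z_{n-1}$ such that $\R_{\mathrm{1d}}e_j=2n^2\sinh(h)(\pi z_j)^{-2}e_j$. They have the following properties, in which $g\in C^3[0,1]$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $|e_j(i)|\leqslant\sqrt2$, $z_0\geqslant\theta/\pi$, and $\max\{z_0,2j/\pi\}\leqslant z_j\leqslant z_0+j+1$. In particular, $z_j\asymp\max\{z_0,j\}$.
\item If $\theta\leqslant M$, then $z_0\asymp\sqrt\theta$ and $\pi z_0=\sqrt{2\theta}\,\{1+O(\theta)\}$.
\item If $j\geqslant\bar\theta$ and $\eta=\bar\theta/j+j/n$, then $z_j=j\{1+O(\eta)\}$ and
\begin{equation*}
z_j^2\langle g,e_j\rangle_n=\frac{\sqrt2}{\pi^2}\bigl[\theta g(0)-g'(0)+(-1)^j\{\theta g(1)+g'(1)\}\bigr]+O(\bar\theta\eta\norm g_{C^3}).
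\end{equation*}
\item If $\theta\leqslant M$, then $z_j^2|\langle g,e_j\rangle_n|\leqslant C\min\{1,z_j^2\}\norm g_{C^3}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\omega\in(0,\pi)$, define $\varphi\in(0,\pi/2)$ by $\tan\varphi=\tanh(h/2)\cot(\omega/2)$. The sequence $\tilde e(i)=\cos\{\omega(i-1/2)-\varphi\}$ then satisfies $\tilde e(0)=q\tilde e(1)$. The function $n\omega-2\varphi$ increases from $-\pi$ to $n\pi$. Hence, for $0\leqslant j\leqslant n-1$, it equals $j\pi$ at a unique $\omega_j$, and $j\pi<n\omega_j<(j+1)\pi$. At $\omega=\omega_j$ we have $\tilde e(n+1-i)=(-1)^j\tilde e(i)$, so that also $\tilde e(n+1)=q\tilde e(n)$. It follows that
\begin{equation*}
\Hm\tilde e=(k_j/n)^2\tilde e,\qquad k_j=2n\sin(\omega_j/2)\in[2j,\pi(j+1)].
\end{equation*}
By \eqref{eq:inverse}, the eigenvalue formula holds with $\pi^2z_j^2=k_j^2+4n^2\sinh^2(h/2)$. Summing a trigonometric series, and using $\sin2\varphi\leqslant2\tan\varphi$, we get
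\begin{equation}\label{eq:normalization}
2\langle\tilde e,\tilde e\rangle_n=1+\frac{\sin2\varphi}{n\sin\omega_j}\in\Bigl[1,\,1+\frac{2\theta}{k_j^2}\Bigr],
\qquad \varphi\leqslant\tan\varphi\leqslant\frac\theta{k_j}.
\end{equation}
Let $e_j$ be the normalization of $\tilde e$. These formulas give (a).

For $j=0$, the number $x=n\omega_0=2\varphi$ satisfies $\tan(x/2)\,n\tan(x/2n)=n\tanh(\theta/2n)$. The left side is at least $x^2/4$ and the right side is at most $\theta/2$, so $x^2\leqslant2\theta$. For $\theta\leqslant1$, Taylor expansion of both sides now gives $x^2=2\theta\{1+O(\theta)\}$, which proves (b) in this range. For $1\leqslant\theta\leqslant M$, part (b) only says that $z_0\asymp1$, which is clear.

For (c) and (d), let $\norm g_{C^3}\leqslant1$ and $j\geqslant1$. By the symmetry of $\Hm$,
\begin{align}
k_j^2\langle g,e_j\rangle_n={}&e_j(1)\,n\{(1-q)g_1-(g_2-g_1)\}\nonumber\\
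&+e_j(n)\,n\{(1-q)g_n+(g_n-g_{n-1})\}-\frac1n\sum_{i=2}^{n-1}G_i\,e_j(i),\label{eq:parts}
\end{align}
where $G_i=n^2(g_{i+1}-2g_i+g_{i-1})$. We have $|G_i|\leqslant1$ and $|G_{i+1}-G_i|\leqslant1/n$. Sums of $e_j$ over intervals are at most $\sqrt2/\sin(\omega_j/2)\leqslant\sqrt2\,n/j$ in absolute value. By Abel summation, the last term of \eqref{eq:parts} is therefore $O(1/j)$. The factors multiplying $e_j(1)$ and $e_j(n)$ equal $\theta g(0)-g'(0)$ and $\theta g(1)+g'(1)$, up to $O(\bar\theta^2/n)$.

If $j\geqslant\bar\theta$, then $k_j$ and $\pi z_j$ both equal $\pi j\{1+O(\eta)\}$, and \eqref{eq:normalization} gives $e_j(1)=(-1)^je_j(n)=\sqrt2+O(\eta)$. This proves (c). If $\theta\leqslant M$, then \eqref{eq:parts} is bounded and $z_j\leqslant Ck_j$ for $j\geqslant1$. Together with $|\langle g,e_j\rangle_n|\leqslant1$ and $z_0\leqslant C$, this proves (d).
\end{proof}

For a multi-index $\jj$ of any length, let $Z_{\jj}=\prod_rz_{j_r}$. For $\jj\in\{0,\ldots,n-1\}^d$, the vector $e_{\jj}=e_{j_1}\otimes\cdots\otimes e_{j_d}$ is an eigenvector of $\Sm$ with eigenvalue
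\begin{equation*}
s_{\jj}=\frac1{1+Z_{\jj}^2/T^2},\qquad\text{where}\quad T^2=\frac1\rho\left(\frac{2n^2\sinh h}{\pi^2}\right)^d .
\end{equation*}
Put $F(t)=(1+t^2)^{-2}$, $w_{\jj}=Z_{\jj}^2\langle\f,e_{\jj}\rangle_N$, and $\gamma=(2/\pi^4)^d$. Since $1-s_{\jj}=s_{\jj}Z_{\jj}^2/T^2$, the bias and the variance are sums with the same weights:
\begin{equation}\label{eq:BV}
B_N=T^{-4}\sum_{\jj}w_{\jj}^2F(Z_{\jj}/T),\qquad V_N=\frac{\sigma^2}N\sum_{\jj}F(Z_{\jj}/T).
\end{equation}

We first evaluate these sums over a central range of frequencies. For $\theta\leqslant n^{1/5}$, let $j_-=\lceil\bar\theta\ell\rceil$, and let $j_+$ be the integer in $[n/\ell,n/\ell+2)$ with the same parity as $j_-$. Put $\mathcal J=\{j_-,\ldots,j_+-1\}$ and $L=\log(j_+/j_-)$. For $1\leqslant m\leqslant d$ and $U>0$, the substitution $x_r=j_-e^{Lu_r}$ gives
\begin{align}
I_m(U)&:=\int_{[j_-,j_+]^m}F\Bigl(\frac{x_1\cdots x_m}U\Bigr)d\x\nonumber\\
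&\phantom{:}=UL^{m-1}\int_0^\infty F(t)\,\beta_m\Bigl(\frac{\log(Ut)-m\log j_-}L\Bigr)dt .\label{eq:integral}
\end{align}

\begin{lemma}\label{lem:box}
Uniformly in $0<\theta\leqslant n^{1/5}$ and $U>0$,
\begin{align*}
\sum_{\jj\in\mathcal J^m}F(Z_{\jj}/U)&=\{1+O(1/\ell)\}I_m(U),\\
\sum_{\jj\in\mathcal J^d}w_{\jj}^2F(Z_{\jj}/U)&=\gamma\{P(\theta)+O(\bar\theta^{2d}/\ell)\}I_d(U).
\end{align*}
\end{lemma}

\begin{proof}
Split $\mathcal J^m$ into blocks $\jj^\circ+\{0,1\}^m$. The corresponding cubes $\jj^\circ+[0,2]^m$ tile $[j_-,j_+]^m$. On $\mathcal J$, Lemma \ref{lem:spectrum}(c) applies with $\eta=O(1/\ell)$. Since $|tF'(t)/F(t)|\leqslant4$, we have $F(Z_{\jj}/U)=\{1+O(1/\ell)\}F(x_1\cdots x_m/U)$ for every $\jj$ in a block and every $\x$ in its cube. This proves the first formula.

The functionals of $g$ in Lemma \ref{lem:spectrum}(c), including the remainder, are finite combinations of values of $g$ and $g'$. Applying such functionals one variable at a time shows that their tensor product, evaluated at $f$, is bounded by the product of their norms on $C^3[0,1]$ times $\max_{\al\in\{0,1,2,3\}^d}\norm{\partial^{\al}f}_\infty$. The main term has norm $O(\bar\theta)$ and the remainder has norm $O(\bar\theta/\ell)$. Hence
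\begin{equation*}
w_{\jj}=\gamma^{1/2}\sum_{\vv\in\{0,1\}^d}(-1)^{\jj\cdot\vv}b_{\vv}(\theta)+O(\bar\theta^d/\ell),\qquad\jj\in\mathcal J^d .
\end{equation*}
The $2^d$ functions $\jj\mapsto(-1)^{\jj\cdot\vv}$ are orthogonal on every block. The mean of $w_{\jj}^2$ over a block is therefore $\gamma P(\theta)+O(\bar\theta^{2d}/\ell)$, and the second formula follows.
\end{proof}

The next lemma shows that the other positive frequencies are negligible. Let
$\Sigma_m(U)=\sum_{\jj\in\{1,\ldots,n-1\}^m}F(Z_{\jj}/U)$.

\begin{lemma}\label{lem:sum}
For $1\leqslant m\leqslant d$ and all $U>0$, we have $\Sigma_m(U)\leqslant CU\ell^{m-1}$. Suppose further that $\theta\leqslant M$, $m\geqslant d-1$, and $\log U=d\ell/4+O(\log\ell)$. Then the indices outside $\mathcal J^m$ contribute $O(\delta_NU\ell^{m-1})$ to $\Sigma_m(U)$, and both $I_m(U)$ and $\Sigma_m(U)$ equal
\begin{equation*}
\frac\pi4\,\beta_m(d/4)\,U\ell^{m-1}\{1+O(\delta_N)\}.
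\end{equation*}
\end{lemma}

\begin{proof}
The function $F$ decreases and has integral $\pi/4$ over $(0,\infty)$, and $z_j\geqslant2j/\pi$. Thus the sum over $j_m$ alone is at most $CU/(j_1\cdots j_{m-1})$. Summing over the other indices gives the first bound.

If $m\geqslant2$, the same argument and $\sum_{1\leqslant j<n,\,j\notin\mathcal J}1/j=O(\log\ell)$ show that the terms with $j_1\notin\mathcal J$ contribute $O(U\ell^{m-2}\log\ell)$. The other coordinates are treated by symmetry. If $m=1$, then $d\leqslant2$ and $n^{1/5}\leqslant U\leqslant n^{3/5}$. The terms outside $\mathcal J$ then contribute at most $j_-+CU^4j_+^{-3}=O(\delta_NU)$.

In \eqref{eq:integral}, $L=\ell\{1+O(\delta_N)\}$, and the argument of $\beta_m$ is $d/4+O(\delta_N+|\log t|/\ell)$. The density $\beta_m$ is bounded. It is positive and Lipschitz near $d/4$, because $0<d/4<m$. Hence $|\beta_m(x)-\beta_m(d/4)|\leqslant C|x-d/4|$ for all $x$. Since $\int_0^\infty F(t)|\log t|\,dt<\infty$, the formula for $I_m$ follows. Lemma \ref{lem:box} then gives the formula for $\Sigma_m$.
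\end{proof}

\begin{proof}[Proof of Theorem \ref{th:expansion}]
By \eqref{eq:lambda}, the following identities hold up to factors $1+O(n^{-2})$:
\begin{equation}\label{eq:T}
T=\frac{(\gamma N)^{1/4}}{\lambda^{1/2}},\qquad \gamma T^{-4}=\frac{\lambda^2}N,\qquad\frac\pi4\beta_d(d/4)\,T\ell^{d-1}=\frac{Nr_N}{\lambda^{1/2}}.
\end{equation}
Group the indices in \eqref{eq:BV} by their number $k$ of zero coordinates. Lemma \ref{lem:spectrum}(d) and the tensor-product bound used in Lemma \ref{lem:box} give $|w_{\jj}|\leqslant Cz_0^{2k}$.

By Lemmas \ref{lem:box} and \ref{lem:sum} and \eqref{eq:T}, the group $k=0$ contributes $r_N\lambda^{3/2}\{P(\theta)+O(\delta_N)\}$ to $B_N$ and $r_N\sigma^2\lambda^{-1/2}\{1+O(\delta_N)\}$ to $V_N$. The single index with $k=d$ contributes $O(1/N)=O(r_N\delta_N)$ to each.

For $1\leqslant k\leqslant d-1$, the sum of $F(Z_{\jj}/T)$ over the group is
\begin{equation}\label{eq:group}
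\binom dk\Sigma_{d-k}(T/z_0^k)\leqslant CT\ell^{d-1}(\ell z_0)^{-k}.
\end{equation}
The group therefore adds at most $Cr_Nz_0^{3k}\ell^{-k}=O(r_N/\ell)$ to $B_N$. Define $D_N$ as the sum of the left side of \eqref{eq:group} over $1\leqslant k\leqslant d-1$, divided by $Nr_N\lambda^{-1/2}$. Both expansions now hold, and $D_N=0$ if $d=1$.

Let $d\geqslant2$. By Lemma \ref{lem:spectrum}(b), $(\ell z_0)^{-1}\asymp u$. If $u\leqslant1$, then Lemma \ref{lem:sum} applies with $m=d-1$ and $U=T/z_0$. The term $k=1$ of $D_N$ is then
\begin{equation*}
\frac{d\,\beta_{d-1}(d/4)}{\beta_d(d/4)\,\ell z_0}\{1+O(\delta_N)\}=\kappa_du\{1+O(\theta+\delta_N)\}.
\end{equation*}
The left side is at least $cu$, and the other terms of $D_N$ are $O(u^2)$ by \eqref{eq:group}. If $u>1$, then $\Sigma_{d-1}(T/z_0)\geqslant\Sigma_{d-1}(cT\ell)$, and Lemma \ref{lem:sum} gives $D_N\geqslant c$.
\end{proof}

\subsection*{Proofs in Section \ref{sec:optimal}}

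For fixed $\theta$, $B_N$ increases and $V_N$ decreases with $\rho$. Also, $\norm\f^2/N\to\norm f_{L_2}^2>0$, so that
\begin{equation}\label{eq:top}
B_N\geqslant c(1-s_{\zero})^2 .
\end{equation}
We first exclude short ranges.

\begin{lemma}\label{lem:short}
If $\Risk_N(\theta_N,\rho_N)=O(r_N)$, then $\{\theta_N\}$ is bounded.
\end{lemma}

\begin{proof}
Suppose not. After passing to a subsequence, either $\theta_N\to\infty$ with $\theta_N\leqslant n^{1/5}$, or $\theta_N>n^{1/5}$.

In the first case, fix $a\geqslant1$ and put $T_0=aN^{1/4}$ and $\alpha=\log\bar\theta_N/\ell$. Then $0\leqslant\alpha\leqslant1/5+o(1)$. For $U=T_0$ and $t\in[1,2]$, the argument of $\beta_d$ in \eqref{eq:integral} is $d(1/4-\alpha)/(1-\alpha)+o(1)$. It eventually lies in $[d/20,d/3]$, where $\beta_d$ is bounded below. Hence $I_d(T_0)\geqslant cT_0\ell^{d-1}$ for large $N$, with $c$ independent of $a$. By monotonicity, the risk is at least the smaller of the values of $B_N$ and $V_N$ at $T=T_0$. Since $P(\theta_N)\geqslant c\theta_N^{2d}$, Lemma \ref{lem:box} gives
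\begin{equation*}
\Risk_N(\theta_N,\rho_N)\geqslant cr_N\min\{\theta_N^{2d}a^{-3},\,a\}.
\end{equation*}
As $a$ is arbitrary, this is a contradiction.

In the second case, \eqref{eq:top} gives $T/Z_{\zero}\geqslant cr_N^{-1/4}\geqslant cN^{3/16}\ell^{-d/4}$. If $j_r+1\leqslant n^{1/3}$ for all $r$, then Lemma \ref{lem:spectrum}(a) gives $Z_{\jj}/Z_{\zero}\leqslant(1+\pi n^{2/15})^d=O(N^{2/15})$. Since $2/15<3/16$, all these indices have $s_{\jj}\geqslant1/2$ for large $N$. Therefore $V_N\geqslant cN^{-2/3}$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $p\geqslant0$ and $D\geqslant0$, differentiation gives
\begin{equation}\label{eq:balance}
\inf_{\lambda>0}\{p\lambda^{3/2}+\sigma^2(1+D)\lambda^{-1/2}\}=c_\sigma p^{1/4}(1+D)^{3/4}.
\end{equation}
For $p=P_*>0$ and $D=0$, the unique minimizer is $\lambda_*$. Apply Theorem \ref{th:expansion} with $\theta$ and $\lambda$ fixed, and then take the infimum over both. This gives
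\begin{equation}\label{eq:upper}
\limsup_N\Risk_N^*/r_N\leqslant c_\sigma P_*^{1/4}.
\end{equation}

Now let $\Risk_N(\theta_N,\rho_N)\leqslant\Risk_N^*+o(r_N)$. By \eqref{eq:upper} and Lemma \ref{lem:short}, $\{\theta_N\}$ is bounded. Consider any subsequence on which $P(\theta_N)\geqslant p_0>0$. For fixed $a\geqslant1$, monotonicity and Theorem \ref{th:expansion} give $V_N/r_N\geqslant\sigma^2a^{1/2}-o(1)$ when $\lambda_N\leqslant1/a$, and $B_N/r_N\geqslant p_0a^{3/2}-o(1)$ when $\lambda_N\geqslant a$. Hence $\lambda_N$ stays in a compact subset of $(0,\infty)$. On this subsequence, Theorem \ref{th:expansion} and \eqref{eq:balance} yield
\begin{align}
\Risk_N(\theta_N,\rho_N)/r_N&=P(\theta_N)\lambda_N^{3/2}+\sigma^2(1+D_N)\lambda_N^{-1/2}+O(\delta_N)\label{eq:profile}\\
&\geqslant c_\sigma P(\theta_N)^{1/4}(1+D_N)^{3/4}+O(\delta_N).\label{eq:lower}
\end{align}

If $P_*=0$, then (i) follows from \eqref{eq:upper}. If $P_*>0$, it follows from \eqref{eq:upper} and \eqref{eq:lower}.

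If $\dist(\theta_N,\Theta_*)$ did not tend to zero, then $P(\theta_N)\geqslant P_*+c$ on a subsequence, and \eqref{eq:lower} would contradict \eqref{eq:upper}. If $P_*>0$, then \eqref{eq:profile} holds along the whole sequence, and comparison with \eqref{eq:upper} forces $\lambda_N\to\lambda_*$ and $D_N\to0$. This proves (ii).

For $d\geqslant2$, $D_N\to0$ implies $u\to0$, which is the second condition in \eqref{eq:criterion}. Thus \eqref{eq:criterion} is necessary for efficiency. Conversely, under \eqref{eq:criterion} and with $\lambda=\lambda_*$, Theorem \ref{th:expansion} gives $D_N\to0$ and $\Risk_N/r_N\to c_\sigma P_*^{1/4}$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:long}]
Here $P_*=P(0)>0$. Let $\psi(t)=tP'(0)/P(0)+3\kappa_dt^{-1/2}$. This function tends to infinity at $0$ and $\infty$, and its unique minimizer is $t_*$. If $\theta=t\ell^{-2/3}$, then $u=t^{-1/2}\ell^{-2/3}$. Note also that $\delta_N=o(\ell^{-2/3})$.

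Take $\theta=t_*\ell^{-2/3}$ and $\lambda=\lambda_*$ in Theorem \ref{th:expansion}. This gives
\begin{equation*}
\frac{\Risk_N^*}{c_\sigma P_*^{1/4}r_N}\leqslant\frac{P(\theta)}{4P_*}+\frac34(1+D_N)+O(\delta_N)=1+\frac{\psi(t_*)+o(1)}{4\ell^{2/3}}.
\end{equation*}
For the given sequence, the preceding proof shows that $\theta_N\to0$ and $u\to0$. With $t_N=\theta_N\ell^{2/3}$, inequality \eqref{eq:lower} and the expansion of $D_N$ give
\begin{equation*}
\frac{\Risk_N(\theta_N,\rho_N)}{c_\sigma P_*^{1/4}r_N}\geqslant1+\frac{\{1+o(1)\}\psi(t_N)+o(1)}{4\ell^{2/3}}.
\end{equation*}
Hence $\limsup_N\psi(t_N)\leqslant\psi(t_*)$, and so $t_N\to t_*$.
\end{proof}

\subsection*{Proofs in Section \ref{sec:cv}}

Following Li \cite{li86,li87}, we view each criterion as an unbiased risk estimate for a smoother of trace zero. Let $\A=\I-\Sm$, with eigenvalues $a_{\jj}=1-s_{\jj}$, and put $a_+=\max_{\jj}a_{\jj}$ and $\tau=\tr\Sm/N$. Let $\mathbf D$ be the diagonal part of $\Sm$ for the leave-one-out criterion, and let $\mathbf D=\tau\I$ for the generalized criterion. Put
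\begin{gather*}
\W=(\I-\mathbf D)^{-1},\qquad\St=\I-\W\A=\W(\Sm-\mathbf D),\\
\Rt_N=N^{-1}\bigl(\norm{\W\A\f}^2+\sigma^2\norm\St_F^2\bigr).
\end{gather*}
Then $\CV=\norm{\W\A\y}^2/N$ and $\tr\St=0$.

Since $\A=\rho(\R+\rho\I)^{-1}$, comparing eigenvalues gives $\A\succeq a_+\R^{-1}/\norm{\R^{-1}}_{\mathrm{op}}$. The matrix in \eqref{eq:inverse} has diagonal entries at least $1$ and spectrum in $[(1-q)^2,(1+q)^2]$. Hence, for all $\theta$ and $\rho$,
\begin{equation}\label{eq:diag}
\begin{gathered}
4^{-d}a_+\leqslant\A_{ii}\leqslant a_+,\qquad1\leqslant1/a_+\leqslant\W_{ii}\leqslant4^d/a_+,\\
\norm{\W\A}_{\mathrm{op}}\leqslant4^d,\qquad a_{\zero}/a_+\geqslant\{(1-q)/(1+q)\}^{2d}.
\end{gathered}
\end{equation}
By Lemma \ref{lem:spectrum}(a), $\mathbf D_{ii}\leqslant2^d\tau$. Moreover, $\norm{\Sm-\mathbf D}_F^2=\tr(\Sm^2)-\norm{\mathbf D}_F^2$. It follows that
\begin{equation}\label{eq:sandwich}
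\Risk_N-4^d\sigma^2\tau^2\leqslant\Rt_N\leqslant(1-2^d\tau)^{-2}\Risk_N\qquad\text{when }\tau<2^{-d}.
\end{equation}
The next two lemmas control $\tau$.

\begin{lemma}\label{lem:trace}
If $s_{\zero}\geqslant1/2$, then $\tr\Sm\leqslant C\ell^d\tr(\Sm^2)$.
\end{lemma}

\begin{proof}
Define the level of $j\in\{0,\ldots,n-1\}$ as the least integer $p\geqslant0$ with $j\leqslant2^pz_0$. Then $z_j\asymp2^pz_0$, and only $O(\ell)$ levels occur. The number of $j$ of level at most $p$ is $Q(p)=\min\{n,\lfloor2^pz_0\rfloor+1\}$, and $Q(p+1)\leqslant2Q(p)$. Let $p_*=\lfloor\log_2(T/Z_{\zero})\rfloor$, which is nonnegative by hypothesis.

Let $\pp$ be a vector of $d$ nonnegative integers with sum $|\pp|$. If $|\pp|\leqslant p_*$, every $\jj$ whose levels are at most $\pp$ has $s_{\jj}\geqslant c$. Hence $\prod_rQ(p_r)\leqslant C\tr(\Sm^2)$. If $|\pp|>p_*$, lowering coordinates of $\pp$ until their sum is $p_*$ gives $\prod_rQ(p_r)\leqslant C2^{|\pp|-p_*}\tr(\Sm^2)$. In this case the indices with level vector $\pp$ have $s_{\jj}\leqslant C4^{p_*-|\pp|}$. Thus each of the $O(\ell^d)$ level vectors that occur contributes at most $C\tr(\Sm^2)$ to $\tr\Sm$.
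\end{proof}

\begin{lemma}\label{lem:compare}
Fix $M$. Uniformly over all $(\theta,\rho)$ with $\min\{\Risk_N,\Rt_N\}\leqslant Mr_N$, we have $\Rt_N=\{1+O(N^{-c})\}\Risk_N$.
\end{lemma}

\begin{proof}
It suffices to show that $s_{\zero}\geqslant1/2$ and $\tau=O(N^{-c})$. Indeed, Lemma \ref{lem:trace} then gives $\tau^2\leqslant C\tau\ell^d\Risk_N$, and \eqref{eq:sandwich} completes the proof. If $\Risk_N\leqslant Mr_N$, both facts follow from \eqref{eq:top} and Lemma \ref{lem:trace}.

Suppose that $\Rt_N\leqslant Mr_N$. By \eqref{eq:diag}, $\Rt_N\geqslant c(a_{\zero}/a_+)^2$, so $a_{\zero}/a_+\to0$. For large $N$ this gives $s_{\zero}\geqslant1/2$ and, by \eqref{eq:diag} again, $q\geqslant1/2$.

We next bound $s_-=\min_{\jj}s_{\jj}$. Let $\xi_j=(k_j/n)^2\in(0,4)$ be the eigenvalues of $\Hm$. Their mean is $\bar\xi=2-2q/n$, and their variance is $\norm{\Hm-\bar\xi\I}_F^2/n\geqslant1$. Put $\mathbf G=(\Hm-\bar\xi\I)\otimes\I\otimes\cdots\otimes\I$. If $\jj'$ is obtained from $\jj$ by replacing $j_1$ with $j_1'$, then
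\begin{equation*}
a_{\jj}-a_{\jj'}=a_{\jj}s_{\jj'}\Bigl(1-\frac{Z_{\jj'}^2}{Z_{\jj}^2}\Bigr)=a_{\jj}s_{\jj'}\frac{\xi_{j_1}-\xi_{j_1'}}{\xi_{j_1}+(1-q)^2/q},
\end{equation*}
and the last denominator is at most $5$. Consequently,
\begin{equation*}
\tr(\A\mathbf G)=\frac1{2n}\sum_{\jj}\sum_{j_1'}(a_{\jj}-a_{\jj'})(\xi_{j_1}-\xi_{j_1'})\geqslant\frac{s_-}{10}\tr\A\geqslant cNa_+s_- .
\end{equation*}
On the other hand, $\sum_i|\mathbf G_{ii}|\leqslant4N/n$, and the off-diagonal part of $\mathbf G$ has Frobenius norm at most $\sqrt{2N}$. By \eqref{eq:diag}, $|\A_{ii'}|\leqslant a_+|\St_{ii'}|$ for $i\neq i'$. Hence
\begin{equation*}
\tr(\A\mathbf G)\leqslant a_+\bigl(4N/n+\sqrt{2N}\,\norm\St_F\bigr)\leqslant CNa_+\bigl(1/n+\sqrt{r_N}\bigr).
\end{equation*}
The two bounds give $s_-=O(N^{-c})$.

Finally, let $\eta=s_-^{1/(2d+1)}$. If $j_r\geqslant\eta n$ for all $r$, then $z_{j_r}\geqslant c\eta z_{n-1}$ by Lemma \ref{lem:spectrum}(a), and so $s_{\jj}\leqslant C\eta^{-2d}s_-=C\eta$. The other indices form a proportion at most $d(\eta+1/n)$. Therefore $\tau\leqslant C(\eta+1/n)=O(N^{-c})$.
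\end{proof}

Although the parameter space is not compact, the family of smoothers has a net of polynomial size.

\begin{lemma}\label{lem:net}
The set $(0,\infty)^2$ can be split into at most $N^C$ classes, within each of which $\A$ and $\W\A$ vary by at most $N^{-2}$ in operator norm.
\end{lemma}

\begin{proof}
The matrix $\W\A$ is obtained by dividing each row of $\A/a_+$ by its diagonal entry, or by the mean diagonal entry. These divisors are at least $4^{-d}$. It therefore suffices to make $a_+$ and $\A/a_+$ vary by $O(N^{-3})$.

Regard $\Hm$ as a function of $q\in[0,1]$. It is $1$-Lipschitz in operator norm, and $\Hm(1)\preceq\Hm(q)\preceq\Hm(0)$. The two extreme matrices have eigenvalues $4\sin^2\{j\pi/(2n)\}$ and $4\sin^2\{(j+1)\pi/(2n+2)\}$. Thus $j\pi/n\leqslant\omega_j\leqslant(j+1)\pi/(n+1)$, which gives $\omega_{j+1}-\omega_j\geqslant cn^{-2}$ and $\xi_{j+1}-\xi_j\geqslant cn^{-4}$. By first-order perturbation theory for simple eigenvalues, each $\xi_j$ is $1$-Lipschitz in $q$, and each spectral projection of $\Hm$ is $Cn^4$-Lipschitz.

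Put $\mu_j=q\xi_j+(1-q)^2$. For $j\geqslant1$, $\mu_j$ is $C$-Lipschitz in $q$ and lies in $[cn^{-2},4]$. If $\jj$ has $k$ zero coordinates, then \eqref{eq:inverse} gives
\begin{equation*}
\frac{a_+}{a_{\jj}}=a_++\frac{t_k}{\prod_{r:\,j_r\geqslant1}\mu_{j_r}},\qquad t_k=\frac{a_+(1-q^2)^d}{\rho\,\mu_0^k}.
\end{equation*}
Fix a large integer $\nu$. Classify $(\theta,\rho)$ by the integer parts of $N^\nu$ times the $d+3$ numbers $q$, $a_+$, and $\min\{t_k,N^4\}$, $0\leqslant k\leqslant d$. There are at most $(N^{\nu+4}+1)^{d+3}$ classes.

Take two pairs in one class and an index $\jj$. If $t_k\geqslant N^4$ for one pair, the same holds for the other, and $a_{\jj}/a_+\leqslant4^dN^{-4}$ for both. Otherwise the two values of $a_+/a_{\jj}$ differ by at most $N^{C-\nu}$, with $C$ independent of $\nu$. Both values are at least $1$, so their reciprocals differ by no more. Summing over the $N$ tensor-product projections proves the claim when $\nu$ is large.
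\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cv}]
We use the sub-Gaussian tail bound and the Hanson--Wright inequality \cite{rv} in the following form. Under Assumptions \ref{ass:noise} and \ref{ass:subg}, for any deterministic vector $\boldsymbol b$, matrix $\mathbf Q$, and $x>0$, each of the bounds
\begin{equation*}
|\boldsymbol b'\eps|\leqslant C\norm{\boldsymbol b}\sqrt x,\qquad|\eps'\mathbf Q\eps-\sigma^2\tr\mathbf Q|\leqslant C\bigl(\norm{\mathbf Q}_F\sqrt x+\norm{\mathbf Q}_{\mathrm{op}}\,x\bigr)
\end{equation*}
fails with probability at most $2e^{-x}$. We apply them to
\begin{align*}
N\CV-\norm\eps^2&=\norm{\W\A\f}^2+2(\W\A\f)'\W\A\eps+\eps'(\St'\St-2\St)\eps,\\
\norm{\Sm\y-\f}^2&=\norm{\A\f}^2-2(\A\f)'\Sm\eps+\eps'\Sm^2\eps .
\end{align*}
The expectations are $N\Rt_N$ and $N\Risk_N$, and the operator norms of $\W\A$, $\St$, and $\Sm$ are bounded by \eqref{eq:diag}. Take $x$ to be a large multiple of $\ell$, and use a union bound over one representative of each class in Lemma \ref{lem:net}. With probability tending to one, all representatives satisfy
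\begin{align}
\bigl|\CV-\norm\eps^2/N-\Rt_N\bigr|&\leqslant C\bigl\{(\ell\,\Rt_N/N)^{1/2}+\ell/N\bigr\},\label{eq:uniform}\\
\bigl|\norm{\Sm\y-\f}^2/N-\Risk_N\bigr|&\leqslant C\bigl\{(\ell\,\Risk_N/N)^{1/2}+\ell/N\bigr\}.\label{eq:loss}
\end{align}
Also $\norm\eps^2\leqslant2\sigma^2N$ with probability tending to one. On this event, $\CV$, the loss, $\Rt_N$, and $\Risk_N$ vary by $O(N^{-2})$ within a class. Thus \eqref{eq:uniform} and \eqref{eq:loss} hold for all $(\theta,\rho)$ simultaneously, after enlarging $C$. We work on the event where they do.

Choose a deterministic pair with risk at most $\Risk_N^*+1/N$, which is $O(r_N)$. By Lemma \ref{lem:compare}, this pair has $\Rt_N\leqslant\Risk_N^*+O(N^{-c}r_N)$. Compare its value of $\CV$ with that of $(\hat\theta,\hat\rho)$, using \eqref{eq:uniform} and $\ell/N=O(N^{-1/5}r_N)$. This gives first $\Rt_N(\hat\theta,\hat\rho)=O(r_N)$, and then $\Rt_N(\hat\theta,\hat\rho)\leqslant\Risk_N^*+O(N^{-c}r_N)$. By Lemma \ref{lem:compare}, the same bound holds for $\Risk_N(\hat\theta,\hat\rho)$. Together with \eqref{eq:loss}, this proves the first assertion for a suitable $c$.

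Thus, with probability tending to one, $(\hat\theta,\hat\rho)$ lies in the deterministic set $\Gamma_N=\{(\theta,\rho):\Risk_N(\theta,\rho)\leqslant\Risk_N^*+N^{-c}r_N\}$. Every sequence of pairs chosen from the sets $\Gamma_N$ satisfies the risk conditions of Theorems \ref{th:main}(ii) and \ref{th:long}. The conclusions of those theorems therefore hold uniformly over $\Gamma_N$, which proves (i)--(iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
Let $\chi$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1,\infty)$. For $\al\in\{0,1\}^d\setminus\{\zero\}$ and $0<t<\eta$, put
\begin{equation*}
g_{\al}(\x)=\prod_{r:\,\alpha_r=1}x_r\chi(x_r/t)\prod_{r:\,\alpha_r=0}\chi(x_r/\eta).
\end{equation*}
For $\al'\in\{0,1\}^d$, the derivative $\partial^{\al'}g_{\al}(\zero)$ is $1$ if $\al'=\al$ and $0$ otherwise. The norm $\norm{g_{\al}}_{1,\mathrm{mix}}$ is the product of the $H^1$ norms of the factors, so it is $O(t^{1/2})$ for fixed $\eta$. Reflections of $g_{\al}$ serve the other corners. By adding a linear combination of these functions to $f$, with coefficients independent of $t$, we obtain $\tilde f$ such that
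\begin{equation*}
\partial^{\al}\tilde f(\vv)=f(\vv)\prod_{r:\,\alpha_r=1}(1-2v_r)\theta_0\qquad\text{for all }\al,\vv\in\{0,1\}^d .
\end{equation*}
For small $t$, $\norm{\tilde f-f}_{1,\mathrm{mix}}\leqslant\eta$. By \eqref{eq:P}, the corner polynomial of $\tilde f$ is $(\theta-\theta_0)^{2d}\sum_{\vv}f(\vv)^2$. Its only minimizer is $\theta_0$, and Theorem \ref{th:cv}(i) applies.
\end{proof}

\end{document}
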